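# Eight compass points identify the multivariate von Mises distribution in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wind directions are usually stored as compass sectors, so that $d$ simultaneous directions give a point on a discrete torus. Continuous models are fitted to such data through their cell probabilities, which presupposes that these probabilities determine the model. We prove that eight equal sectors per direction determine every multivariate von Mises distribution, for every $d$ and all parameter values. More generally, $4k$ sectors suffice for a fixed monotone function of a trigonometric polynomial of order $k$, multiplied by a known carrier. With nine or more sectors, the von Mises log-density is a Lipschitz function of the log cell probabilities, with a constant free of dimension and concentration. We then study large networks. If the interaction graph has degree at most $\Delta$ and there are at least $2500(2\Delta)^7$ sectors, the first harmonics of the log cell probabilities form a nearly isometric reparametrization, however strong the interactions are. At this resolution, bounded parameters on an unknown graph can all be estimated to any fixed accuracy from $O(\log d)$ rounded observations, in time polynomial in $d$. For bounded parameters on a known planar graph of bounded degree, nine sectors and a sample size free of $d$ suffice for small average error.

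## 1 Introduction

Circular variables describe wind and wave directions, animal headings, dihedral angles and phases (Mardia and Jupp, 2000). Often only the sector containing an angle is stored. Directions recorded at $d$ stations on an $m$-point compass then take values in a discrete torus with $m^d$ points.

Dhakad, Jha and Mukherjee (2026) study such data for pairs of Indian stations, with $m=16$. They construct distributions directly on the grid and compare them with von Mises and wrapped Cauchy densities integrated over the cells. They also suggest multivariate extensions. Their comparison raises a prior question, since the wind itself is not confined to the grid. Can the dependence between the actual directions be recovered from the sectors? If so, must the compass become finer as the number of stations or the strength of dependence grows?

For normal variables, recovery from categories is the classical problem of polychoric correlation (Olsson, 1979), extended to large networks by Fan et al. (2017). It reduces to pairs because normal distributions have normal marginals. The multivariate von Mises family is not closed under marginalization, and the table for two stations can depend on every parameter in the network. Rounding also destroys the Markov property on which standard methods of learning a network rely (Abbeel, Koller and Ng, 2006; Bresler, Mossel and Sly, 2013).

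Mardia and Sriram (2020) develop rounded models on a single circle. Fotakis et al. (2021) study learning from coarse observations under the assumption that the coarsening preserves information. Van Enter, Külske and Opoku (2011) show that rounding circular spins preserves the Gibbs property when the sectors are fine relative to the interaction strength. We know of no earlier recovery theorem for von Mises models whose resolution is independent of both dimension and interaction strength.

We give two such theorems. The first shows that eight sectors identify all von Mises distributions. Its analytic input is a sampling argument of Beurling (1966), in the form given by Olevskii and Ulanovskii (2012).

The second concerns graphs of bounded degree and a finer compass that depends only on the degree. It recovers each parameter from tables involving boundedly many stations. The mechanism is as follows. In a uniformly chosen cell, a strong interaction usually presses an angle against one end of its sector. That angle then transmits very little information between its neighbours. We turn this into a global estimate using disagreement percolation (van den Berg and Maes, 1994), which Gielis and Maes (1995) applied to random environments.

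Section 2 defines the models. Section 3 treats identifiability and its limits. Section 4 relates dependence on the discrete torus to the continuous parameters. Section 5 treats estimation, Section 6 returns to wind directions, and Section 7 concludes. The appendices contain the proofs.

## 2 Multivariate models for rounded circular data

### 2.1 Trigonometric families

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $k\ge1$, let $\mathcal T_k$ be the space of real functions on $\mathbb T^d$ of the form
$$h(\theta)=\sum_{\nu\in\mathbb Z^d,\ |\nu_1|+\dots+|\nu_d|\le k}h_\nu e^{\mathrm i\nu\cdot\theta}.$$
Fix a positive continuous *carrier* $f_0$ on $\mathbb T^d$ and a positive, continuous, strictly monotone function $\psi$ on an interval. We consider all probability densities of the form
$$f=f_0\,\psi(h),\qquad h\in\mathcal T_k. \tag{1}$$
When $\psi$ is the exponential or a power, the normalizing constant can be absorbed into $h$.

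Take $f_0=1$ and $k=2$. Then $\psi=\exp$ covers the multivariate generalized von Mises distribution (Navarro, Frellsen and Turner, 2017). The choice $\psi(t)=1/t$ covers the bivariate wrapped Cauchy distribution (Kato and Pewsey, 2015) and the trivariate wrapped Cauchy copula (Kato et al., 2024).

### 2.2 Multivariate von Mises distribution

Put $u(t)=(\cos t,\sin t)^\top$. The multivariate von Mises density (Mardia, 1975; Mardia and Patrangenaru, 2005) is
$$f_\eta\propto e^{h_\eta},\qquad h_\eta(\theta)=\sum_i a_i^\top u(\theta_i)+\sum_{i<j}u(\theta_i)^\top A_{ij}\,u(\theta_j), \tag{2}$$
where $a_i\in\mathbb R^2$ and $A_{ij}=A_{ji}^\top\in\mathbb R^{2\times2}$. It has the form (1) with $k=2$, and it contains the Sine and Cosine models (Mardia, Taylor and Subramaniam, 2007).

Let $e$ range over single sites and pairs of sites. Set
$$\eta_i=a_i,\quad \eta_{ij}=A_{ij},\quad T_i(\theta)=u(\theta_i),\quad T_{ij}(\theta)=u(\theta_i)u(\theta_j)^\top .$$
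Then $h_\eta=\sum_e\langle\eta_e,T_e\rangle$. We write $|\cdot|$ for the Euclidean or Frobenius norm, so $|T_e|=1$, and we put $\|\eta\|=\max_e|\eta_e|$.

The *graph* of $\eta$ joins $i$ and $j$ when $A_{ij}\neq0$. The *degree* of $\eta$ is the maximum degree of this graph. Throughout, $\Delta\ge1$ is an integer.

### 2.3 Rounding

Divide each coordinate circle into finitely many arcs, and let $w$ be the largest arc length. A *cell* is a product $Q$ of arcs, and its probability is $P_f(Q)=\int_Qf$.

For $m$ equal sectors we have $w=2\pi/m$. We then label cells by their centres $c\in\mathbf D_m^d$, where $\mathbf D_m=\{0,w,\dots,(m-1)w\}$. The observation $X$ is the centre of the cell containing $\theta$. Under (2), its probability mass function is denoted by $P_\eta(c)$.

## 3 Properties of the rounded model

### 3.1 Identifiability in every dimension

**Theorem 1.** *Let $d\ge1$ and $kw\le\pi/2$. Let $f$ and $f'$ be densities of the form (1) with the same $f_0$ and $\psi$.*

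*(i) If $P_f(Q)=P_{f'}(Q)$ for every cell $Q$, then $f=f'$.*

*(ii) If $\psi=\exp$, then*
$$\cos(kw)\,\Big\|\log\frac{f'}{f}\Big\|_\infty\le\max_Q\Big|\log\frac{P_{f'}(Q)}{P_f(Q)}\Big|\le\Big\|\log\frac{f'}{f}\Big\|_\infty. \tag{3}$$

See Appendix A for the proof.

For equal sectors the condition is $m\ge4k$. Eight sectors therefore identify each of the named families in Section 2. For $m\ge9$, the lower constant in (3) is positive for these exponential families and does not depend on $d$ or on the parameters. This holds even when nearly all the mass lies in one cell.

### 3.2 Two stations

For $d=2$, call $h$ *bilinear* if it is a constant plus some $h_\eta$ from (2). The bivariate von Mises and wrapped Cauchy densities arise from bilinear $h$. For these, fewer arcs are needed and their lengths do not matter.

**Theorem 2.** *Let $d=2$, and divide the circles into $m_1$ and $m_2$ arbitrary arcs with $m_1m_2>2(m_1+m_2)+2$. For fixed $f_0$ and $\psi$, distinct densities (1) with bilinear $h$ have distinct cell probabilities. In particular, five arcs on each circle suffice.*

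See Appendix B for the proof.

### 3.3 Coarser compasses

**Theorem 3.** *Use $m$ equal sectors and $\psi=\exp$. Two distinct densities (1) have the same cell probabilities in each of the following cases:*

*(i) $m\le2k$, $d=1$ and $f_0=1$;*

*(ii) $m\le4$, $d=2$, $h$ bilinear, and a suitable smooth carrier;*

*(iii) $m\le6$, $d=2$, $k=2$, and a suitable smooth carrier.*

See Appendix C for the proof.

Thus $4k$ is optimal up to a factor of two. Among statements valid for every carrier, five is the exact threshold for bilinear models, and eight is the smallest even number that works for $k=2$.

## 4 Measuring dependence on the discrete torus

Use $m\ge3$ equal sectors, and let $\operatorname{Av}$ denote the uniform average over $c\in\mathbf D_m^d$. For a function $L$ on the grid, define its first harmonics by
$$\mathcal F_e[L]=2^{|e|}\operatorname{Av}\,[L(c)T_e(c)],$$
where $|e|\in\{1,2\}$ is the number of sites in $e$. On $\mathbf D_m$, the averages of $u$ and $uu^\top$ are $0$ and $I/2$. Hence
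$$\mathcal F_e[h_\eta+\text{constant}]=\eta_e. \tag{4}$$

Define
$$F(\eta)=\big(\mathcal F_e[\log P_\eta]\big)_e .$$
This is the parameter obtained by fitting a von Mises model defined directly on the grid to $\log P_\eta$ by least squares. In general it differs from $\eta$, and its graph can have additional edges. The next theorem shows that it nevertheless determines $\eta$ stably.

**Theorem 4.** *Let $m\ge2500(2\Delta)^7$. For every $d$ and all $\eta,\eta'$ of degree at most $\Delta$,*
$$\big\|F(\eta')-F(\eta)-(\eta'-\eta)\big\|\le\frac{32\pi(2\Delta+1)^2}{m}\,\|\eta'-\eta\|\le\frac14\|\eta'-\eta\|. \tag{5}$$

See Appendix D for the proof.

The two graphs may differ, and no bound is placed on $\|\eta\|$ or $\|\eta'\|$. In particular, neither distribution is assumed to have decaying correlations.

For a fixed graph of degree at most $\Delta$, retain only the components of $F$ at its sites and edges. By (5) and the contraction principle, this map is a bijection of the parameter space onto itself. Every parameter of the grid model on that graph therefore corresponds to exactly one continuous parameter.

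## 5 Parameter estimation

We observe $n$ independent rounded vectors.

### 5.1 A fixed number of stations

**Corollary 1.** *Let $kw<\pi/2$, and let $1,g_1,\dots,g_q\in\mathcal T_k$ be linearly independent. Consider the densities proportional to $f_0\exp(\sum_j\xi_jg_j)$, with $\xi\in\mathbb R^q$. The Fisher information $I(\xi)$ of the rounded observation is positive definite for every $\xi$. A maximum likelihood estimator over $\mathbb R^q$ exists with probability tending to one, and any such estimator satisfies*
$$\sqrt n\,(\hat\xi-\xi)\Rightarrow N\big(0,I(\xi)^{-1}\big).$$

See Appendix E for the proof.

### 5.2 A large known network

When $d$ is large, most cells are empty. However, the constant in (3) is the same for blocks of every size, so a network can be estimated block by block.

**Theorem 5.** *Use $m\ge9$ equal sectors. Let $G$ be a known graph of maximum degree at most $\Delta$. Suppose its $d$ sites are partitioned into blocks of size at most $s$, with at most $\lambda d$ edges between blocks. Given $\beta>0$, put $\pi_0=(e^{-2(\Delta+1)\beta}/m)^s$. There is an estimator such that*
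$$E\,\frac1d\sum_e|\hat\eta_e-\eta_e|\le\frac{65\Delta}{\cos(4\pi/m)}\Big(\beta\lambda+\frac1{\pi_0\sqrt n}\Big)$$
*whenever $\|\eta\|\le\beta$ and the graph of $\eta$ is contained in $G$.*

See Appendix F for the proof.

For a path one can take $\lambda=1/s$. In a planar graph, deleting $O(d/\sqrt s)$ suitable vertices leaves components of size at most $s$ (Lipton and Tarjan, 1980), so $\lambda=O(\Delta/\sqrt s)$. In both cases, any fixed average accuracy is attained with a sample size independent of $d$.

### 5.3 A large unknown network

**Theorem 6.** *Fix $\Delta$, a number $m\ge2500(2\Delta)^7$ of equal sectors, any $\beta>0$, and $0<\varepsilon\le\min(1,\beta)$. There are a constant $C=C(\Delta,m,\beta,\varepsilon)$ and an estimator $\hat\eta$ with the following property. For all $d\ge2$, all $\alpha\in(0,1)$, and all $\eta$ of degree at most $\Delta$ with $\|\eta\|\le\beta$,*
$$n\ge C\log(d/\alpha)\quad\Longrightarrow\quad P\big(\|\hat\eta-\eta\|\le\varepsilon\big)\ge1-\alpha .$$
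*The estimator does not use the graph of $\eta$. For fixed $\Delta,m,\beta,\varepsilon$, its running time is polynomial in $n$ and $d$.*

See Appendix G for the estimator and the proof.

If every nonzero $A_{ij}$ has norm greater than $2\varepsilon$, then on the same event the pairs with $|\hat A_{ij}|>\varepsilon$ are exactly the edges. One compass serves for every $d$, $\beta$ and $\varepsilon$. The constant $C$ and the exponent in the running time are very large, and we have not optimized them.

**Remark 1.** The order $\log d$ is necessary even for exact angles. Let $\varepsilon\le\beta/3$, and consider the $d$ models in which one $a_i$ equals $(3\varepsilon,0)^\top$ and all other parameters vanish. They are $3\varepsilon$ apart, and each has Kullback–Leibler divergence at most $9\varepsilon^2$ from the uniform distribution. By Fano's inequality, success with probability $1/2$ requires $9n\varepsilon^2+\log2\ge\frac12\log d$. In the setting of Theorem 6, rounding therefore increases the required sample size by a factor that stays bounded as $d\to\infty$.

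## 6 Consequences for wind direction data

The three continuous families fitted by Dhakad, Jha and Mukherjee (2026) all have the form (1) with bilinear $h$. Within each family, the $16\times16$ table determines the density. By Theorem 2, this remains true after merging the sectors at each station into any five groups of consecutive directions. These statements concern densities. A particular parametrization may have redundancies of its own, such as the location of a uniform variable.

For sixteen sectors the constant in (3) is $1/\sqrt2$. If two von Mises fits agree on every cell within a factor $e^t$, their densities agree everywhere within a factor $e^{\sqrt2\,t}$. The same bound holds for a joint model of all three stations, or of any larger network.

## 7 Conclusion

Eight compass points determine a multivariate von Mises distribution in any dimension, and nine do so stably. On graphs of bounded degree, a finer fixed compass permits estimation of all bounded parameters from logarithmically many observations, with no weak-dependence assumption.

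Three questions remain open. Theorems 1 and 3 do not decide $m=7$ for $k=2$. For the family (2), whose carrier is uniform, fewer than eight sectors may suffice in every dimension. Finally, the resolution in Theorems 4 and 6 is far above that of real compasses, and we do not know whether Theorem 6 holds with a resolution independent of $\Delta$.

## Appendix A. Proof of Theorem 1

We use the following inequality of Duffin and Schaeffer (1937). If $\varphi$ is entire of exponential type at most $\tau$, and is real with $|\varphi|\le M$ on $\mathbb R$, then $\varphi'^2+\tau^2\varphi^2\le\tau^2M^2$ on $\mathbb R$. The next lemma is the Beurling–Olevskii–Ulanovskii argument applied to a cell.

**Lemma 1.** *Let $0\ne g\in\mathcal T_k$ and $kw\le\pi/2$. There is a cell on which $g$, or $-g$, is everywhere at least $\cos(kw)\|g\|_\infty$.*

*Proof.* After changing sign if necessary, choose $\theta^*$ with $g(\theta^*)=\|g\|_\infty$. Every point of its cell has the form $\theta^*+v$ with $\max_i|v_i|\le w$. The function $\varphi(t)=g(\theta^*+tv)$ is a finite sum of exponentials with frequencies $|\nu\cdot v|\le kw$.

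For $M>\|g\|_\infty$, the Duffin–Schaeffer inequality bounds the derivative of $\arccos(\varphi/M)$ by $kw$ in absolute value. Integrate over $[0,1]$ and let $M\downarrow\|g\|_\infty$. This gives $\varphi(1)\ge\cos(kw)\|g\|_\infty$. ∎

Suppose $f\neq f'$, and put $g=h'-h\neq0$. On the cell $Q$ of Lemma 1, $g$ has one sign. Since $g$ is analytic, it is nonzero almost everywhere. By strict monotonicity of $\psi$, the difference $f'-f$ has the same two properties on $Q$. Hence $P_{f'}(Q)\ne P_f(Q)$, which proves (i).

For any $h\in\mathcal T_k$, put $\Phi_h(Q)=\log\int_Qf_0e^h$. The difference $\Phi_{h+g}(Q)-\Phi_h(Q)$ lies between $\inf_Qg$ and $\sup_Qg$. Lemma 1 therefore gives
$$\cos(kw)\|g\|_\infty\le\max_Q|\Phi_{h+g}(Q)-\Phi_h(Q)|\le\|g\|_\infty ,$$
which proves (ii). ∎

Write $\operatorname{osc}=\max-\min$. Subtract the midrange of $\Phi_{h+g}-\Phi_h$ from $g$ and apply the last display. This yields a form needed later:
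$$\cos(kw)\operatorname{osc}g\le\operatorname{osc}(\Phi_{h+g}-\Phi_h). \tag{6}$$

## Appendix B. Proof of Theorem 2

Suppose two distinct densities have the same cell probabilities. As in Appendix A, $g=h'-h$ must take both signs inside every cell. Write
$$g(x,y)=a(x)+b(x)^\top u(y),$$
where $a$ and the components of $b$ are trigonometric polynomials of order at most one.

Choose $t$ so small that $g-t$ still changes sign in every cell. By Sard's theorem we may take $t$ to be a regular value of $g$. Excluding finitely many further values, we may assume that $g\ne t$ at all grid vertices and that
$$q(x)=(a(x)-t)^2-|b(x)|^2$$
is not identically zero. Then $q$ has at most four zeros.

The set $Z=\{g=t\}$ is a finite union of disjoint smooth closed curves, and it meets every open cell. On each grid circle, $g-t$ is a nonzero trigonometric polynomial of order at most one. So $Z$ meets the grid circles in at most $2(m_1+m_2)$ points. Removing these points leaves at most that many arcs, together with some closed curves. Each piece lies in a single open cell.

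A closed curve inside a cell has leftmost and rightmost points, with different abscissae. At either point $g=t$ and $\partial_yg=0$, which forces $q(x)=0$. At such an abscissa, $g(x,\cdot)-t$ is not identically zero, since otherwise the curve would be a whole vertical circle. Its double zero is therefore its only zero. Thus different closed curves use different zeros of $q$, and there are at most two such curves.

It follows that $m_1m_2\le2(m_1+m_2)+2$, a contradiction. ∎

## Appendix C. Proof of Theorem 3

(i) The densities are parametrized bijectively by $\mathbb R^{2k}$, and their cell probabilities give a continuous map to $\mathbb R^{m-1}$. Since $m-1<2k$, invariance of domain shows that this map is not injective.

For (ii) and (iii), it suffices to find an admissible $g$ taking both signs inside every cell. Indeed, each cell $Q$ then contains the support of a smooth $\varphi_Q\ge0$ with
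$$\int_Q(1+\varphi_Q)(e^g-1)=0 .$$
To obtain it, scale a bump supported where $g$ has the sign opposite to $\int_Q(e^g-1)$, or take $\varphi_Q=0$ if that integral vanishes. With $f_0=1+\sum_Q\varphi_Q$, the functions $f_0$ and $f_0e^g$ have equal integrals over every cell, and so do their normalizations.

Rotate the coordinates so that the sector boundaries are the multiples of $w$.

(ii) Take $g=\cos(x-y-\pi/4)$. On an open cell, $x-y$ covers an open interval of length $2w$. For $m\le3$ this length exceeds $\pi$. For $m=4$ it equals $\pi$, and the endpoints are not zeros of $g$. In both cases $g$ changes sign.

(iii) For $m\le6$, the cosines of the boundaries take at most two values in $(-1,1)$. Choose $-1<s<t<1$ including these values, and put
$$X=\frac{2\cos x-s-t}{t-s},\qquad Y=\frac{2\cos y-s-t}{t-s}.$$
For some $L>1$, the range of $X$ on each open sector contains one of $(-L,-1)$, $(-1,1)$ and $(1,L)$. The same holds for $Y$.

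We now use the fact that two lines can pierce a $3\times3$ board (see Ambrus et al., 2023). Fix $1<\lambda<L$ and let
$$g=(Y-\lambda X)(X+\lambda Y)\in\mathcal T_2 .$$
The line $Y=\lambda X$ passes through the interiors of the central, upper middle, upper right, lower middle and lower left rectangles. The second line is its rotation by a right angle, and passes through the other four. Hence $g$ changes sign in every cell. ∎

## Appendix D. Proof of Theorem 4

For the next three lemmas, fix a graph of maximum degree at most $D$, where $D\ge1$. Fix any parameter supported on it, and assume $m\ge2500D^7$.

Given all other angles, $\theta_j$ has density proportional to $\exp(b^\top u(\theta_j))$, where
$$b=b_j(\theta)=a_j+\sum_lA_{jl}u(\theta_l).$$
For a cell $c$, let $\nu_b$ be this law conditioned on the sector centred at $c_j$. Define
$$S_j=|a_j|+\sum_l\|A_{jl}\|_{\rm op},\qquad Y_j(c)=b_j(c)^\top u'(c_j),\qquad p_j(c)=\min\Big\{1,\frac{2wS_j}{|Y_j(c)|}\Big\}.$$
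We set $p_j=0$ if $S_j=0$, and $p_j=1$ if $Y_j=0<S_j$. Note that $p_j(c)$ depends only on the coordinates of $c$ at $j$ and its neighbours.

**Lemma 2.** *As the neighbours of $j$ vary within their sectors, any two resulting laws $\nu_b$ are at total variation distance at most $p_j(c)$. Moreover,*
$$\operatorname{Av}p_j\le25\sqrt{D/m}\le\frac1{2D^3}.$$

*Proof.* Drop the index $j$ from $S$ and $Y$, assume $S>0$, and put $b^0=b_j(c)$. Then $|b^0|\le S$, and every possible $b$ lies in the disc of radius $Sw/2$ about $b^0$. For $b$ in this disc and $\theta_j$ in its sector,
$$|b^\top u'(\theta_j)-Y|\le Sw .$$

For the first claim we may assume $|Y|>2Sw$. The slope of the log-density of $\nu_b$ then has the sign of $Y$ and magnitude at least $|Y|/2$. Let $z$ be the endpoint at which the density is highest. The density of $|\theta_j-z|$, divided by the exponential density of rate $|Y|/2$, is nonincreasing. Hence $E|\theta_j-z|\le2/|Y|$.

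For $b,b'$ in the disc, put $b_t=b+t(b'-b)$ and $H=(b'-b)^\top u(\theta_j)$. The density of $\nu_{b_t}$ has logarithmic derivative $H-E_tH$ with respect to $t$. Also $E|H-EH|\le2E|H-x|$ for every constant $x$. Therefore
$$d_{\rm TV}(\nu_b,\nu_{b'})\le\frac12\int_0^1E_t|H-E_tH|\,dt\le|b'-b|\,\frac2{|Y|}\le\frac{2Sw}{|Y|}.$$

For the second claim, let $\zeta$ be uniform on $\mathbf D_m$. For all real $x,\phi$ and all $t>0$,
$$P\big(|\sin(\zeta-\phi)|\le t\big)\le t+\frac2m,\qquad P\big(|x+\cos(\zeta-\phi)|\le t\big)\le\sqrt t+\frac2m. \tag{7}$$
Indeed, for $t\le1$ each event is covered by two arcs, of lengths at most $\pi t$ and $\pi\sqrt t$ respectively. The second length follows from $\cos y-\cos y'\ge2\sin^2((y'-y)/2)$ for $0\le y\le y'\le\pi$. An arc of length $L$ contains at most $L/w+1$ grid points, which gives (7).

Now let $c$ be uniform. We claim that
$$P(|b^0|\le tS)\le\sqrt{3Dt}+2/m. \tag{8}$$
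Let $\sigma=\max_l\|A_{jl}\|_{\rm op}$. If $|a_j|\ge2D\sigma$, then $|b^0|\ge S/3$ and (8) follows. Otherwise $S\le3D\sigma$. Choose $l$ attaining $\sigma$, and project $b^0$ on a leading left singular vector of $A_{jl}$. Given the coordinates other than $c_l$, the projection has the form $\sigma(x+\cos(c_l-\phi))$. So (8) follows from (7).

Next, $Y=|b^0|\sin(\phi-c_j)$, where $\phi$ is the direction of $b^0$, and $b^0$ does not depend on $c_j$. By (7) and (8),
$$P(|Y|\le tS)\le\frac2m+E\min\Big\{1,\frac{tS}{|b^0|}\Big\}\le\frac2m+\int_0^1\Big(\sqrt{\frac{3Dt}y}+\frac2m\Big)dy=2\sqrt{3Dt}+\frac4m .$$
Integrating once more,
$$\operatorname{Av}p_j\le\int_0^1P(|Y|\le2wS/y)\,dy\le4\sqrt{12\pi D/m}+\frac4m\le25\sqrt{D/m}. \qquad ∎$$

The essential point is that this bound does not involve the size of the parameters.

Attach independent uniform variables $Z_j\in[0,1]$ to the sites, and call $j$ *open* if $Z_j\le p_j(c)$. The next lemma is the coupling of van den Berg and Maes (1994). We include the proof because our state space is continuous.

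**Lemma 3.** *Fix $c$ and a set $U$ of sites. Take two assignments of the angles outside $U$, each placing every outside neighbour $l$ of $U$ in the sector centred at $c_l$. Consider the two conditional laws of $\theta_U$ given these assignments and $X_U=c_U$. They can be coupled so that every site of disagreement is joined, by a path of open sites in $U$, to a site of $U$ that has a neighbour outside $U$.*

*Proof.* Regard the outside sites as revealed. While some unrevealed site has a revealed neighbour with two different values, reveal the least such site $j$.

Given the revealed values, both laws of $\theta_j$ are mixtures of the laws $\nu_b$ in Lemma 2. Their distance is therefore at most $p_j(c)$. The variable $Z_j$ has not yet been used. Using it and additional independent randomness, couple the two values so that they differ only if $j$ is open.

When no such site remains, the Markov property shows that the two laws of the unrevealed angles coincide. Give these angles equal values. Each disagreement in $U$ is open and adjacent to an earlier disagreement, which gives the required path. ∎

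**Lemma 4.** *Let $c$ be uniform, and let $\mathcal C(x)$ be the set of sites joined to $x$ by a path of open sites. Then*
$$E|\mathcal C(x)|\le(D^2+1)/D^3 .$$
*For each integer $r\ge0$, the probability that $\mathcal C(x)$ contains a site at distance at least $3r+2$ from $x$ is at most $2^{-r}/D^3$.*

*Proof.* Put $p=1/(2D^3)$. Sites at pairwise distance at least three have disjoint closed neighbourhoods. They are therefore open independently, each with probability at most $p$.

Given an open path from $x$ to $y$, put $x_0=x$. While $y$ is at distance more than two from $x_j$, let $x_{j+1}$ be the vertex following the path's last visit to the ball of radius two about $x_j$. This produces open sites $x_0,\dots,x_n$ at pairwise distance at least three. Consecutive ones are at distance exactly three, and $y$ is within distance two of $x_n$.

There are at most $D^{3n}$ such sequences, and each is open with probability at most $p^{n+1}$. A ball of radius two has at most $D^2+1$ sites. Hence
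$$E|\mathcal C(x)|\le(D^2+1)\sum_{n\ge0}D^{3n}p^{n+1}=(D^2+1)/D^3 .$$
If $y$ is at distance at least $3r+2$, then $n\ge r$. An initial segment $x_0,\dots,x_r$ exists with probability at most $D^{3r}p^{r+1}\le2^{-r}/D^3$. ∎

*Proof of Theorem 4.* Work on the union of the two graphs, with $D=2\Delta$. Put $\gamma=\eta'-\eta$ and $g=h_\gamma$, and let $E_t$ denote expectation under $\eta+t\gamma$. Then
$$\frac{d}{dt}\log P_{\eta+t\gamma}(c)=E_t[g\mid X=c]-E_tg .$$
By (4),
$$F(\eta')-F(\eta)-\gamma=\int_0^1\mathcal F[R_t]\,dt,\qquad R_t(c)=E_t[g\mid X=c]-g(c).$$

Fix $t$, an index $e$ and a site $i\in e$. Let $c'$ be $c$ with its $i$th coordinate replaced by $0$. Since $R_t(c')$ does not depend on $c_i$, and $T_e$ averages to zero over $c_i$,
$$|\mathcal F_e[R_t]|\le4\operatorname{Av}|R_t(c)-R_t(c')|. \tag{9}$$

Let $N$ consist of $i$ and its neighbours. We couple $\theta$, conditioned on $X=c$, with $\theta'$, conditioned on $X=c'$. First draw their coordinates in $N$ independently from the two marginal laws. Then apply Lemma 3 to the complement $U$ of $N$. This is permitted because $c$ and $c'$ differ only at $i$, which has no neighbour in $U$.

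Let $\mathcal D\subset U$ be the set of disagreements. It is contained in the union of $\mathcal C(x)$ over the at most $D^2$ sites $x$ at distance two from $i$. By Lemma 4,
$$\operatorname{Av}E|\mathcal D|\le(D^2+1)/D\le D+1 .$$

Write $g_{e'}=\langle\gamma_{e'},T_{e'}\rangle$. Then
$$R_t(c)-R_t(c')=E\sum_{e'}\Big\{\big[g_{e'}(\theta)-g_{e'}(c)\big]-\big[g_{e'}(\theta')-g_{e'}(c')\big]\Big\}.$$
Each square bracket is at most $w\|\gamma\|$ in absolute value. A summand vanishes unless $e'$ meets $N\cup\mathcal D$, and each site belongs to at most $D+1$ nonzero terms. Therefore
$$\operatorname{Av}|R_t(c)-R_t(c')|\le2w\|\gamma\|\,(D+1)\cdot2(D+1).$$
With (9), this gives $\|\mathcal F[R_t]\|\le16w(D+1)^2\|\gamma\|$. Integrating over $t$ proves (5). ∎

## Appendix E. Proof of Corollary 1

Take a nonzero direction $v\in\mathbb R^q$, and let $g$ be $\sum_jv_jg_j$ minus its expectation. The score on a cell $Q$ in this direction is $E[g\mid Q]$. By Lemma 1 it is nonzero on some cell. Hence $I(\xi)$ is positive definite.

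By (6), any set of parameters on which all cell probabilities are bounded away from zero is bounded. So the likelihood attains its maximum whenever every cell is occupied, an event whose probability tends to one.

Let $\hat P$ be the empirical table. A maximizer satisfies
$$\mathrm{KL}(\hat P\,\|\,P_{\hat\xi})\le\mathrm{KL}(\hat P\,\|\,P_\xi)\to0$$
in probability. Thus $P_{\hat\xi}\to P_\xi$, and (6) gives $\hat\xi\to\xi$. The finitely many log cell probabilities are smooth in $\xi$. A Taylor expansion of the score equation and the central limit theorem now give the stated limit. ∎

## Appendix F. Proof of Theorem 5

We first show that every $\gamma$ of degree at most $\Delta$ satisfies
$$\sum_e|\gamma_e|\le8\Delta\operatorname{osc}h_\gamma. \tag{10}$$
Adding $\pi$ to every angle reverses the single-site terms and preserves the pair terms. Hence $\sum_i|\gamma_i|\le\frac12\operatorname{osc}h_\gamma$.

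For a matching $M$ in the graph of $\gamma$, consider the density
$$\prod_{e\in M}\big(1+\langle\gamma_e,T_e\rangle/|\gamma_e|\big)$$
relative to the uniform distribution. Each angle is uniform under it, and angles not paired by $M$ are independent. So $Eh_\gamma=\frac14\sum_{e\in M}|\gamma_e|$. Since $h_\gamma$ has uniform mean zero, this is at most $\operatorname{osc}h_\gamma$. Greedy edge colouring splits the graph into at most $2\Delta-1$ matchings, and (10) follows.

Fix a block $B$, and let $b_B$ be the number of edges leaving it. Let $h_B$ be the sum of the terms of $h_\eta$ contained in $B$. The terms crossing the boundary sum to at most $\beta b_B$ in absolute value. The marginal log-density of $\theta_B$ therefore differs from $h_B$ by a function of oscillation at most $2\beta b_B$. Its table $P_B$ satisfies
$$\operatorname{osc}(\log P_B-\Phi_{h_B})\le2\beta b_B ,$$
where $\Phi$ is defined on $\mathbb T^B$ with $f_0=1$.

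Given all other angles, each sector at a site has probability at least $e^{-2(\Delta+1)\beta}/m$. Hence $P_B\ge\pi_0$. Let $\hat P_B$ be the empirical table, and put
$$\tilde P_B=\max(\hat P_B,\pi_0),\qquad W_B=\operatorname{osc}(\log\tilde P_B-\log P_B).$$
Then
$$EW_B\le\frac2{\pi_0}E\|\hat P_B-P_B\|_2\le\frac2{\pi_0\sqrt n}.$$

Choose $\hat h_B$ of the form (2), supported on the sites and edges of $G$ inside $B$, to minimize $\operatorname{osc}(\log\tilde P_B-\Phi_{\hat h_B})$. The minimum exists by (6). Comparing with $h_B$ and applying (6) again gives
$$\cos(2w)\operatorname{osc}(\hat h_B-h_B)\le2(2\beta b_B+W_B).$$

Estimate all remaining parameters by zero. The edges between blocks contribute error at most $\beta\lambda d$. There are at most $d$ blocks, and $\sum_Bb_B\le2\lambda d$. Summing (10) over the blocks bounds the expected average error by
$$\beta\lambda+\frac{16\Delta}{\cos 2w}\Big(4\beta\lambda+\frac2{\pi_0\sqrt n}\Big),$$
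which is at most the stated bound. ∎

## Appendix G. Proof of Theorem 6

For a set $W$ of sites, let $P_{\eta,W}$ be the marginal table of $X_W$, regarded as a function on $\mathbf D_m^d$. Let $\eta^B$ be obtained from $\eta$ by setting $\eta_e=0$ whenever $e\not\subset B$.

**Lemma 5.** *Let $m\ge2500\Delta^7$, and let $\eta$ have degree at most $\Delta$, with $(\Delta+1)\|\eta\|\le K$. Let $B$ be the ball of radius $R=3r+5$ about $i$ in its graph, where $r\ge0$ is an integer. For every $W\supset B$ and every $e\ni i$,*
$$\big|\mathcal F_e[\log P_{\eta,W}]-F_e(\eta^B)\big|\le4e^{4K}2^{-r}.$$

*Proof.* Define $c'$ and $N$ as in Appendix D. Let $\rho$ be the ratio of the integrals of $\exp(b_i(\theta)^\top u(\cdot))$ over the sectors centred at $c_i$ and at $0$. It depends only on the neighbours of $i$, and it lies in $[e^{-2K},e^{2K}]$. Conditioning on all angles except $\theta_i$ gives
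$$\frac{P_{\eta,W}(c)}{P_{\eta,W}(c')}=E_\eta[\rho\mid X_W=c'_W],\qquad\frac{P_{\eta^B}(c)}{P_{\eta^B}(c')}=E_{\eta^B}[\rho\mid X=c']. \tag{11}$$

Let $U$ be the ball of radius $R-1$ about $i$. The two models have the same terms involving $U$. Both conditionings confine the outside neighbours of $U$ to their sectors. The two laws of $\theta_U$ are therefore mixtures of the laws in Lemma 3 for the cell $c'$.

In that coupling, a disagreement in $N$ requires an open path from $N$ to distance $R-1$ from $i$. After its last visit to $N$, the path starts at a site $x$ at distance two from $i$ and reaches distance at least $3r+2$ from $x$. Outside $N$ we have $p_j(c')=p_j(c)$. Apply Lemma 4 with $D=\Delta$, and sum over the at most $\Delta^2$ choices of $x$. The total variation distance between the two laws of $\theta_N$, averaged over $c$, is at most $2^{-r}$.

By the bounds on $\rho$, the logarithms of the two ratios in (11) differ by at most $e^{4K}2^{-r}$ in average absolute value. Their denominators do not depend on $c_i$, so they contribute nothing to $\mathcal F_e$. Finally, $|\mathcal F_e[L]|\le4\operatorname{Av}|L|$ for every $L$. ∎

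Set $\delta=\varepsilon/64$ and $K=2(\Delta+1)\beta$. Choose $r$ with $4e^{4K}2^{-r}\le\delta$. Put $R=3r+5$ and $s=(\Delta+1)^R$, which bounds the size of a ball of radius $R$. None of these numbers depends on $d$.

**Step 1: estimating $F(\eta)$ without the graph.** Let $\hat P_W$ be the empirical table of $X_W$. If such a table with $|W|\le2s$ has an empty cell, return $\hat\eta=0$. Otherwise define, separately for each scalar coordinate of each index $e$,
$$\hat F_e=\min_{|W|\le s}\ \max_{|W'|\le s}\ \mathcal F_e[\log\hat P_{W\cup W'}].$$

Every true cell probability involving at most $2s$ sites is at least $\pi_1=(e^{-2K}/m)^{2s}$. There are at most $(1+dm)^{2s}$ such cells. By Hoeffding's inequality, all are estimated with relative error at most $\delta/8$, except with probability at most
$$2(1+dm)^{2s}\exp(-n\delta^2\pi_1^2/32).$$
For a suitable $C$, this is at most $\alpha$ when $n\ge C\log(d/\alpha)$. Work on the complementary event. The log tables then have error at most $\delta/4$, so their harmonics have error at most $\delta$.

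Let $B$ be the true ball of radius $R$ about a site of $e$. Apply Lemma 5 to a set $W''\supset B$ and to the set of all sites. For $|W''|\le2s$, this shows that $\mathcal F_e[\log\hat P_{W''}]$ is within $3\delta$ of $F_e(\eta)$.

Choosing $W=B$ bounds each coordinate of $\hat F_e-F_e(\eta)$ above by $3\delta$. For any $W$, choosing $W'=B$ bounds it below by $-3\delta$. There are at most four coordinates, so
$$\|\hat F-F(\eta)\|\le6\delta. \tag{12}$$

**Step 2: inverting $F$.** Let $\zeta$ have degree at most $\Delta$ and $\|\zeta\|\le2\beta$. For each $e$, take the ball $B$ of radius $R$ about a site of $e$ in the graph of $\zeta$. Compute $F_e(\zeta^B)$ to accuracy $\delta$, and call the result $\tilde F_e(\zeta)$.

This requires boundedly many integrals of dimension at most $s$. Their integrands are uniformly Lipschitz and bounded away from zero, so the cost does not depend on $d$. By Lemma 5,
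$$\|\tilde F(\zeta)-F(\zeta)\|\le2\delta. \tag{13}$$

For an array $x=(x_e)$, let $\Pi x$ be obtained by deleting all pair entries of norm at most $\tau$. Here $\tau\ge0$ is the smallest threshold that leaves degree at most $\Delta$. Every pair entry of norm greater than $\|x-\eta\|$ is an edge of $\eta$, so $\tau\le\|x-\eta\|$. Consequently,
$$\|\Pi x-\eta\|\le2\|x-\eta\|. \tag{14}$$

We use a form of iterative hard thresholding (Blumensath and Davies, 2009):
$$\eta^{(0)}=0,\qquad\eta^{(t+1)}=\Pi\big(\eta^{(t)}+\hat F-\tilde F(\eta^{(t)})\big).$$
The procedure returns $0$ if an iterate has norm above $2\beta$.

Put $\varepsilon_t=\|\eta^{(t)}-\eta\|$, so that $\varepsilon_0\le\beta$. If $\varepsilon_t\le\beta$, then $\|\eta^{(t)}\|\le2\beta$, and (5) together with (12)–(14) gives
$$\varepsilon_{t+1}\le2\big(\varepsilon_t/4+8\delta\big)=\varepsilon_t/2+\varepsilon/4\le\beta .$$
By induction, $\varepsilon_t\le2^{-t}\beta+\varepsilon/2$. Return $\hat\eta=\eta^{(t)}$ with $t=\lceil\log_2(2\beta/\varepsilon)\rceil$. Then $\|\hat\eta-\eta\|\le\varepsilon$.

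Step 1 takes $O(nd^{2s}+d^{2s+2})$ operations. Step 2 has a bounded number of iterations, each computing and sorting $O(d^2)$ entries. ∎
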